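\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\D}{\mathcal D}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bnu}{\bm\nu}

\begin{document}

\title[Sharp bounds for the extension of coupling]{Extension of coupling: sharp Wasserstein bounds for every choice of marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A joint distribution is often observed through a small sample of coupled data and much larger samples from its marginals. Kim, Kim and Park estimate it by a Wasserstein projection. Their upper and lower error bounds do not match, and the upper bound shows no gain from the marginal data. We introduce a different projection and prove a stability theorem in which the coupled sample is tested only against functions vanishing on the coordinate axes. The resulting risk bound is minimax optimal for every choice of marginals on Euclidean spaces with finite $p$-th moments: up to constants for $W_1$, and up to one logarithmic factor for $W_p^p$ with $p>1$. We deduce the minimax exponents under arbitrary blockwise moment conditions, and show that the original projection can lose a power of the sample size for every $p>1$. Finally, we find the minimax rate near independence, which answers a question of Kim, Kim and Park on the optimality of the product of the empirical marginals.
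\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Information about a random vector often comes from two sources of unequal size. \emph{Coupled data}, such as survey microdata, record all variables on the same unit. \emph{Marginal data}, such as census tables, cover many more units but describe one variable at a time. This paper determines how much the second source can improve the estimation of the joint law in Wasserstein distance.

For a single expectation, the use of marginal information is classical. It underlies calibration in survey sampling \cite{DS}, the efficiency theory of \cite{BRW}, and recent work on data balancing \cite{LMPH}. Minimax estimation of a discrete joint law with additional samples of one variable is studied in \cite{ESZ}. For Wasserstein loss, the problem was posed by Kim, Kim and Park \cite{KKP}, who use the \emph{shadow} of Eckstein and Nutz \cite{EN}. Kim \cite{Kim} later proved stability and concentration bounds for the shadow under regularity assumptions on Brenier potentials.

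The upper bounds in \cite{KKP,Kim} contain the full error of the empirical measure of the coupled data, so they cannot show that marginal data help. The lower bounds there do not involve the coupled sample at all. We close this gap from both sides.

\subsection{Overview of Our Approach}
Let $K\ge2$, and let $\pi^0$ be a law on $\Z=\X_1\times\dots\times\X_K$ with marginals $\bmu=(\mu^1,\dots,\mu^K)$. We write $\pi^0\in\Pi(\bmu)$. We observe the empirical measure $\pi^0_m$ of $m$ draws from $\pi^0$, whose marginals we denote by $\bnu_m$. We also observe the empirical measures $\bmu_n=(\mu^1_n,\dots,\mu^K_n)$ of $n\ge m$ draws from each $\mu^i$. All draws are independent.

The estimator $\hat\pi$ of \cite{KKP} minimizes $\W_p(\cdot,\pi^0_m)$ over $\Pi(\bmu_n)$. Their Theorem 3.1 states that
\begin{equation}\label{eq:KKP}
W_p(\bmu,\bmu_n)\le \W_p(\hat\pi,\pi^0)\le W_p(\bmu_n,\bnu_m)+\W_p(\pi^0_m,\pi^0).
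\end{equation}
Their Corollary 3.3 deduces the rate $m^{-1/D}$ for $\X_i=\R^{d_i}$ and $D=\sum_i d_i$. It assumes that every $d_i>2p$ and that $\pi^0$ has a moment of order greater than $pD/(D-p)$.

We correct the marginals before projecting. The signed measure
\begin{equation}\label{eq:bar}
\bar\pi:=\otimes\bmu_n+(\pi^0_m-\otimes\bnu_m)
\end{equation}
takes its marginals from the large samples and its dependence from the small one. Our estimator $\tilde\pi$ is a projection of $\bar\pi$ onto $\Pi(\bmu_n)$ in a transport norm. The contributions are as follows.
\begin{enumerate}
\item[(i)] We prove a stability theorem on separable metric spaces in which the last term of \eqref{eq:KKP} is replaced by errors in a weaker seminorm (Theorem \ref{thm:stab}). For $p=1$ it implies \eqref{eq:KKP} for $\tilde\pi$, up to a numerical constant.
\item[(ii)] We prove a matching minimax lower bound for \emph{every} $\bmu$ on Euclidean spaces with finite $p$-th moments (Theorem \ref{thm:main}). For $p=1$ the bounds agree up to constants, and $\tilde\pi$ needs no tuning. For $p>1$ a logarithmic gap remains in general.
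\item[(iii)] We compute the minimax rates under blockwise moment conditions (Corollary \ref{cor:mom}) and under weak dependence (Theorem \ref{thm:weak}). In both settings marginal data can bring a polynomial gain. We also show that $\hat\pi$ does not share the optimality in (ii) when $p>1$ (Proposition \ref{prop:sub}).
\end{enumerate}

\subsection{Organization}
Section \ref{sec:prelim} collects background and notation. Section \ref{sec:main} presents the estimator and the main results, Section \ref{sec:weak} treats weak dependence, and Section \ref{sec:concl} lists what remains open. The deferred proofs are in Appendices \ref{app:upper}, \ref{app:lower} and \ref{app:rates}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Review: Transport Norms and Empirical Measures}
Let $(\X_i,u_i)$ be separable metric spaces, and give $\Z$ the metric $u=\sum_i u_i$. For a signed measure $\xi$ on $\Z$ or on $\X_i$, with zero mass and finite first moment, put
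\[
\|\xi\|:=\sup\Big\{\int f\,d\xi: f\text{ is $1$-Lipschitz}\Big\},\qquad
\|\bmu_n-\bmu\|:=\sum_i\|\mu^i_n-\mu^i\|.
\]
By the Kantorovich--Rubinstein theorem for separable metric spaces \cite[Theorem 11.8.2]{Dud}, the norm of a difference of probability measures is their $1$-Wasserstein distance.

If $\kappa_i$ is a nearly optimal transport kernel from $\mu^i$ to $\mu^i_n$, then $\kappa_1\otimes\dots\otimes\kappa_K$ maps $\pi^0$ into $\Pi(\bmu_n)$ and maps $\otimes\bmu$ to $\otimes\bmu_n$. This is the shadow construction of \cite[Lemma 3.2]{EN}. It gives
\begin{equation}\label{eq:shadow}
\min_{\pi\in\Pi(\bmu_n)}\|\pi-\pi^0\|\le\|\bmu_n-\bmu\|,\qquad
\|{\otimes\bmu_n}-\otimes\bmu\|\le\|\bmu_n-\bmu\|.
\end{equation}

Our upper bounds adapt the dyadic method of \cite{DSS,FG,WB}. Without marginal information, minimax rates are studied in \cite{SP}, and \cite{Boe} compares empirical errors with quantization errors up to polylogarithmic factors. The benchmark given by a multiplicative neighborhood of a fixed law follows Feldman, McMillan, Sivakumar and Talwar \cite{FMST}. They prove instance optimality up to polylogarithmic factors, again without marginal information. The additional difficulty here is that the alternatives in the lower bound must have exactly the prescribed marginals.

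\subsection{Notation}
Throughout, $1\le p<\infty$ and $\otimes\bmu=\mu^1\otimes\dots\otimes\mu^K$. For a law $\lambda$, the empirical measure of $N$ draws is $\lambda_N$. The $i$-th marginal of $\pi$ is $\pi^i$, and the mass of a positive measure $\sigma$ is $|\sigma|$.

From Section \ref{sec:every} on, $\X_i=\R^{d_i}$, $D=\sum_i d_i$ and $d_*=\max_i d_i$. The distance $\W_p$ has cost $\sum_i|z_i-z_i'|^p$, and $W_p^p(\bmu,\bmu_n)=\sum_iW_p^p(\mu^i,\mu^i_n)$. Dyadic cubes are the sets $2^j(k+[0,1)^d)$ with $j\in\mathbb Z$ and $k\in\mathbb Z^d$, and $\ell(Q)$ is the side of $Q$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $p$ and $D$.

\section{Main results}\label{sec:main}

\subsection{Projection of the corrected measure}
With $\bar\pi$ as in \eqref{eq:bar}, choose
\begin{equation}\label{eq:est}
\tilde\pi\in\operatorname*{argmin}_{\pi\in\Pi(\bmu_n)}\|\pi-\bar\pi\|.
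\end{equation}
This is a linear program on at most $(m+n)^K$ points. The measure $\bar\pi$ is an analogue of the difference estimator of survey sampling, and $\pi^0_m-\otimes\bnu_m$ is the classical independence process \cite{BKR}.

Fix a center $o\in\Z$. The \emph{axes} through $o$ form the set
\[
\mathsf A_o:=\{z\in\Z: z_i\ne o_i\text{ for at most one }i\}.
\]
Define
\begin{align*}
\|\xi\|_o&:=\sup\Big\{\int f\,d\xi: f\text{ is $1$-Lipschitz and }f=0\text{ on }\mathsf A_o\Big\},\\
e_m(\bmu)&:=\sup_{\pi\in\Pi(\bmu)}\E\|\pi_m-\pi\|_o.
\end{align*}
In $\|\cdot\|_o$ the axes act as a free reservoir of mass, as the boundary does in \cite{FiGi}.

\begin{theorem}[Stability]\label{thm:stab}
Let $\pi^0\in\Pi(\bmu)$ have a finite first moment for $u$. For every $o\in\Z$,
\begin{equation}\label{eq:stab}
\|\bmu_n-\bmu\|\le\|\tilde\pi-\pi^0\|\le3\|\bmu_n-\bmu\|+4\|\pi^0_m-\pi^0\|_o+4\|{\otimes\bnu_m}-\otimes\bmu\|_o,
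\end{equation}
and
\begin{equation}\label{eq:stabE}
\E\|\tilde\pi-\pi^0\|\le3\,\E\|\bmu_n-\bmu\|+7K^2e_m(\bmu).
\end{equation}
\end{theorem}

\begin{proof}
The lower bound follows by testing against functions $\sum_if_i(z_i)$.

Let $\iota_i(x)$ be the point $o$ with its $i$-th entry replaced by $x$. If $f$ is $1$-Lipschitz, then
\[
g(z)=f(z)-\sum_if(\iota_i(z_i))+(K-1)f(o)
\]
is $2$-Lipschitz and vanishes on $\mathsf A_o$. If all marginals of $\xi$ vanish, then $\int f\,d\xi=\int g\,d\xi$, and so $\|\xi\|\le2\|\xi\|_o$. This applies to
\[
\xi=(\pi^0_m-\pi^0)-(\otimes\bnu_m-\otimes\bmu),
\]
for which $\bar\pi-\pi^0=(\otimes\bmu_n-\otimes\bmu)+\xi$. By minimality of $\tilde\pi$ and \eqref{eq:shadow},
\[
\|\tilde\pi-\pi^0\|\le\min_{\pi\in\Pi(\bmu_n)}\|\pi-\pi^0\|+2\|\bar\pi-\pi^0\|\le3\|\bmu_n-\bmu\|+4\|\xi\|_o.
\]
This proves \eqref{eq:stab}.

For \eqref{eq:stabE}, put $\rho=\otimes\bmu$ and note that $ke_k(\bmu)$ is nondecreasing in $k$, by Jensen's inequality. Write the coupled observations as $(Z_{1j},\dots,Z_{Kj})$. The measure $\otimes\bnu_m$ is the average of the Dirac masses at $Z'=(Z_{1j_1},\dots,Z_{Kj_K})$ over all index tuples.

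If $m\ge K$, the average over tuples with distinct indices is an average of empirical measures of $k=\lfloor m/K\rfloor$ independent draws from $\rho$, as in \cite{Hoe}. Its expected $\|\cdot\|_o$-distance to $\rho$ is at most $e_k\le2Ke_m$.

The other tuples form a fraction at most $K(K-1)/(2m)$. For each of them, $Z'$ has a law $\pi'\in\Pi(\bmu)$. With $\pi''=(\pi'+\rho)/2$,
\[
\E\|\delta_{Z'}-\rho\|_o\le\int\|\delta_z-\pi''\|_o\,d(\pi'+\rho)(z)\le2e_1\le2me_m.
\]
Hence $\E\|{\otimes\bnu_m}-\rho\|_o\le(K^2+K)e_m$. Finally, $4(1+K+K^2)\le7K^2$.
\end{proof}

\begin{remark}[Comparison with the earlier bound]
We have $\|\cdot\|_o\le\|\cdot\|$ and $\|{\otimes\bnu_m}-\otimes\bmu\|\le\|\bnu_m-\bmu\|\le\|\pi^0_m-\pi^0\|$. So the right side of \eqref{eq:stab} is at most $11$ times that of \eqref{eq:KKP} with $p=1$. It can be far smaller. For example, let $K=2$ and let $\mu^2$ be carried by a ball of radius $r$ about $o_2$. Then both seminorms in \eqref{eq:stab} are at most $2r$, however spread out $\mu^1$ is.
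\end{remark}

\subsection{Sample complexity for every choice of marginals}\label{sec:every}
To treat $p>1$, we apply Theorem \ref{thm:stab} with a metric that dominates the $p$-th power of the Euclidean distance.

Translate so that $o=0$. Call a dyadic cube of side $\ell$ in $\R^{d_i}$ \emph{outer} if it is disjoint from $[-\ell,\ell)^{d_i}$. The outer cubes of side $2^j$ and the central box $[-2^j,2^j)^{d_i}$ form a partition $\mathcal P^i_j$, and these partitions are nested. The \emph{dyadic metric} is
\begin{equation}\label{eq:dyadic}
u_i(x,x'):=\sum_{j\in\mathbb Z}2^{jp}\,\mathbf 1\{x,x'\text{ lie in different cells of }\mathcal P^i_j\}.
\end{equation}

Let $\D^i$ be the family of outer cubes of $\R^{d_i}$. Let $\D$ be the family of dyadic cubes $Q^1\times\dots\times Q^K$ of $\R^D$ with \emph{at least two} outer factors. Put
\begin{align*}
\Phi(t)&:=\sup_{\pi\in\Pi(\bmu)}\sum_{Q\in\D}\ell(Q)^p\min\{\pi(Q),t\},\\
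\Psi(t)&:=\sum_i\sum_{Q\in\D^i}\ell(Q)^p\min\{\mu^i(Q),t\}.
\end{align*}
For $F\in\{\Phi,\Psi\}$, set
\[
\underline F_N:=\max_{0\le k\le\log_2N}2^{-k/2}F(2^k/N),\qquad
\overline F_N:=\sum_{0\le k\le\log_2N}2^{-k/2}F(2^k/N),
\]
where $k$ is an integer. Thus $\overline F_N\le(1+\log_2N)\underline F_N$.

We consider two minimax risks. In the first the marginals are known. In the second they are only known to lie below $2\mu^i$. With $\mathcal N(\bmu):=\{\pi:\pi^i\le2\mu^i\text{ for all }i\}$, let
\[
R_m(\bmu):=\inf_{\pi^\dagger}\sup_{\pi^0\in\Pi(\bmu)}\E\W_p^p(\pi^\dagger,\pi^0),\qquad
R_{m,n}(\bmu):=\inf_{\pi^\dagger}\sup_{\pi^0\in\mathcal N(\bmu)}\E\W_p^p(\pi^\dagger,\pi^0).
\]
The infima run over all estimators, which may be randomized and may depend on $\bmu$. In $R_{m,n}$ the estimator also sees $n$ draws from each marginal of $\pi^0$.

\begin{theorem}[Sample complexity]\label{thm:main}
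Let $\mu^1,\dots,\mu^K$ be any laws with finite $p$-th moments, let $o$ be a coordinatewise median of $\bmu$, and let $n\ge m\ge1$.
\begin{enumerate}
\item[(i)] Let $p=1$ and compute $\tilde\pi$ with the Euclidean metrics, so that it does not depend on $\bmu$ or $o$. Then $R_m(\bmu)\asymp e_m(\bmu)$, and
\[
R_{m,n}(\bmu)\asymp\sup_{\pi^0\in\mathcal N(\bmu)}\E\W_1(\tilde\pi,\pi^0)\asymp\E W_1(\bmu,\bmu_n)+e_m(\bmu).
\]
\item[(ii)] Let $p\ge1$ and compute $\tilde\pi$ with the dyadic metrics centered at $o$. Then $\underline\Phi_m\lesssim R_m(\bmu)\lesssim\overline\Phi_m$, and
\[
\underline\Psi_n+\underline\Phi_m\lesssim R_{m,n}(\bmu)\le\sup_{\pi^0\in\mathcal N(\bmu)}\E\W_p^p(\tilde\pi,\pi^0)\lesssim\overline\Psi_n+\overline\Phi_m.
\]
\end{enumerate}
The constants depend only on $p$ and $D$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:upper} for the upper bounds and Appendix \ref{app:lower} for the lower bounds.
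\end{proof}

\begin{remark}[Interpretation of the two terms]
The first term in (i) is the expectation of the lower bound in \eqref{eq:KKP}. The second is the part of the sampling error that no amount of marginal data removes. It is generated by mass lying away from the median in two blocks at once. In (ii) there is no logarithmic gap whenever the sums are geometric. This is the case, for instance, if $\Phi$ and $\Psi$ are comparable on $(0,1]$ to powers of $t$ other than $t^{1/2}$.
\end{remark}

\subsection{Explicit rates}
Let $p<q_1\le\dots\le q_K<\infty$, and let $\mathcal M$ be the set of laws with $\int|z_i|^{q_i}d\pi\le1$ for every $i$. Define
\begin{gather*}
\alpha_k:=\frac{1-p/q_k}{1+\sum_{i<k}d_i(1/q_i-1/q_k)},\\
\alpha:=\min\Big\{\frac12,\frac pD,\alpha_2,\dots,\alpha_K\Big\},\qquad
\beta:=\min\Big\{\frac12,\frac p{d_*},\alpha_1\Big\}.
\end{gather*}
Call the parameters \emph{noncritical} if each minimum is attained by only one entry, where the $\alpha_k$ with equal $q_k$ count as one entry.

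\begin{corollary}[Moment classes]\label{cor:mom}
For noncritical parameters and $n\ge m\ge2$,
\[
\inf_{\pi^\dagger}\sup_{\pi^0\in\mathcal M}\E\W_p(\pi^\dagger,\pi^0)\asymp m^{-\alpha/p}+n^{-\beta/p},
\]
with constants that also depend on the $q_i$. The rate is attained by $\tilde\pi$ with the dyadic metrics centered at $0$. For critical parameters the lower bound still holds, and the upper bound holds with extra factors $(\log m)^{2/p}$ and $(\log n)^{2/p}$ on the two terms.
\end{corollary}

\begin{proof}
See Appendix \ref{app:rates}.
\end{proof}

\begin{remark}[When marginal data improve the exponent]
Under the hypotheses of \cite[Corollary 3.3]{KKP} we get $\alpha=p/D<\beta$. So the rate $m^{-1/D}$ found there is minimax for every $n\ge m$. For $K=2$, $D>2p$ and $n$ large, the same rate holds as soon as
\[
\frac{D}{d_1/q_1+d_2/q_2}>\frac{pD}{D-p}.
\]
The condition on the smallest moment order thus becomes a condition on a harmonic mean. For example, take $p=1$, $d_1=d_2=3$, $q_1=11/10$ and $q_2=2$. Coupled data alone cannot give a better rate than $m^{-1/11}$, whereas $\tilde\pi$ attains $m^{-1/6}$ once $n\ge m^{11/6}$.
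\end{remark}

For $p>1$, Theorem \ref{thm:main} requires a change of estimator, even if the marginals are known exactly.

\begin{proposition}[Suboptimality of the Wasserstein projection]\label{prop:sub}
Let $p>1$, $K=2$ and $d_1=d_2=1$. Let $\hat\pi$ be any minimizer of $\W_p(\cdot,\pi^0_m)$ over $\Pi(\bmu)$.
\begin{enumerate}
\item[(i)] For each large $m$ there is a law $\pi^0$ on three points such that $\E\W_p^p(\hat\pi,\pi^0)\gtrsim m^{-1/2}$ and $R_m(\bmu)\lesssim m^{-3/4}$.
\item[(ii)] If $p<q<2$, there is a fixed $\pi^0$ such that $\E\W_p^p(\hat\pi,\pi^0)\gtrsim m^{-q/(q+2)}$ and $R_m(\bmu)\lesssim m^{-1/2}$ for all large $m$. Here the constants may depend on $q$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:rates}.
\end{proof}

\section{Weak dependence: bounded support case}\label{sec:weak}

The conclusion of \cite{KKP} asks whether the product of the empirical marginals is optimal when $\pi^0$ is close to a product. For $\varepsilon\in[0,1]$, let $\mathcal M_\varepsilon$ be the set of laws on $[0,1)^D$ within total variation distance $\varepsilon$ of the product of their own marginals.

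For $j\ge1$, let $|\xi|_j:=\sum_Q|\xi(Q)|$, where $Q$ runs over the dyadic cubes of side $2^{-j}$. Put $\eta_j:=\sqrt{2^{jD}/m}$. We threshold level by level, in the spirit of \cite{KPT}. Set $\zeta_j=\pi^0_m$ if $|\pi^0_m-\otimes\bmu_n|_j>2\eta_j$, and $\zeta_j=\otimes\bmu_n$ otherwise. Choose
\[
\check\pi\in\operatorname*{argmin}_{\pi\in\Pi(\bmu_n)}\sum_{j\ge1}2^{-jp}|\pi-\zeta_j|_j.
\]
This estimator does not depend on $\varepsilon$.

\begin{theorem}[Sample complexity near independence]\label{thm:weak}
Assume that $D\ne2p$ and $d_*\ne2p$. Put $\alpha=\min\{1/2,p/D\}$ and $\beta=\min\{1/2,p/d_*\}$. For all $\varepsilon\in[0,1]$ and $n\ge m\ge1$,
\[
\inf_{\pi^\dagger}\sup_{\pi^0\in\mathcal M_\varepsilon}\E\W_p(\pi^\dagger,\pi^0)\asymp\Big(\frac{\varepsilon}{(1+m\varepsilon^2)^{\alpha}}+n^{-\beta}\Big)^{1/p}.
\]
The rate is attained by $\otimes\bmu_n$ if $\varepsilon\le m^{-1/2}$, and by $\check\pi$ otherwise. The worst-case risk of $\otimes\bmu_n$ has order $(\varepsilon+n^{-\beta})^{1/p}$. Hence $\otimes\bmu_n$ is rate optimal exactly when $\varepsilon=O(m^{-1/2}+n^{-\beta})$.
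\end{theorem}

\begin{proof}
The minimax lower bound is proved in Appendix \ref{app:rates}. Since $\otimes\bmu_n$ ignores the coupled data, the case $m=1$ gives the lower bound on its risk.

Use the dyadic metrics centered at $0$. For laws on $[0,1)^D$,
\begin{equation}\label{eq:tree}
\W_p^p(\pi,\pi')\lesssim\sum_{j\ge1}2^{-jp}|\pi-\pi'|_j\le2\|\pi-\pi'\|.
\end{equation}
The first inequality is Lemma \ref{lem:dyadic} with $\R^D$ treated as one block. The second holds because every coupling separates its two points at level $j$ with probability at least $|\pi-\pi'|_j/2$. Lemma \ref{lem:dyadic} also gives
\[
\E\|\bmu_n-\bmu\|\lesssim\sum_{j\ge1}2^{-jp}\min\{1,\sqrt{2^{jd_*}/n}\}\lesssim n^{-\beta}.
\]
Let $b_j=|{\otimes\bmu_n}-\pi^0|_j$, so that $b_j\le2\varepsilon+|{\otimes\bmu_n}-\otimes\bmu|_j$. With \eqref{eq:shadow} and \eqref{eq:tree}, this proves the upper bound for $\otimes\bmu_n$.

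Let $X_j=|\pi^0_m-\pi^0|_j$. We claim that
\[
|\zeta_j-\pi^0|_j\le6\min\{b_j,\eta_j\}+3(X_j-\eta_j)_+.
\]
The left side never exceeds $X_j+2\eta_j$, which settles the case $b_j>\eta_j/2$. If $b_j\le\eta_j/2$, then either the left side equals $b_j$, or it equals $X_j$ and $X_j>3\eta_j/2$. The claim follows.

We have $\E X_j\le\eta_j$ by the Cauchy--Schwarz inequality and $\operatorname{Var}X_j\le1/m$ by the Efron--Stein inequality. Thus $\E(X_j-\eta_j)_+\le m^{-1/2}$. Comparing $\check\pi$ with the minimizer in \eqref{eq:shadow} and using \eqref{eq:tree}, we obtain
\[
\E\W_p^p(\check\pi,\pi^0)\lesssim n^{-\beta}+m^{-1/2}+\sum_{j\ge1}2^{-jp}\min\{\varepsilon,\eta_j\}.
\]
For $\varepsilon\ge m^{-1/2}$, the last two terms are $\lesssim\varepsilon(m\varepsilon^2)^{-\alpha}$.
\end{proof}

\begin{remark}
The Wasserstein projection does not attain this rate. If $D>2p$ and $\pi^0$ is uniform, then $\varepsilon=0$, but for large $m$,
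\[
\E\W_p(\hat\pi,\pi^0)\ge\E\W_p(\pi^0_m,\pi^0)-\E W_p(\bmu_n,\bnu_m)\gtrsim m^{-1/D}.
\]
\end{remark}

\section{Conclusion}\label{sec:concl}

In the worst case over couplings, marginal data remove the sampling error along the axes through the median, and the error away from those axes is unavoidable. This determines the minimax risk for every choice of marginals, up to constants when $p=1$.

Three questions remain. First, for $p>1$ our general bounds differ by a logarithm, and the optimality statement uses the median of $\bmu$. That median is available when the marginals are known and is not needed in Corollary \ref{cor:mom}, but we have not analyzed an estimated center. Second, the program \eqref{eq:est} has polynomial size for fixed $K$ but is more expensive than a shadow, so a faster optimal estimator would be useful. Third, the marginal samples might come from breaking up one coupled sample. Our upper bounds hold unchanged in that model, since they never use independence between the samples. Our lower bounds for finite $n$ do use it.

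\appendix

\section{Appendix: Upper bounds}\label{app:upper}

\begin{lemma}\label{lem:dyadic}
The dyadic metric \eqref{eq:dyadic} is separable, generates the usual Borel sets, and satisfies $|x-x'|^p\lesssim u_i(x,x')$ and $u_i(x,0)\lesssim|x|^p$. In particular, $\W_p^p(\pi,\pi')\lesssim\|\pi-\pi'\|$. Moreover,
\[
\|\xi\|_o\lesssim\sum_{Q\in\D}\ell(Q)^p|\xi(Q)|\quad\text{on }\Z,\qquad
\|\xi\|\lesssim\sum_{Q\in\D^i}\ell(Q)^p|\xi(Q)|\quad\text{on }\X_i.
\]
\end{lemma}

\begin{proof}
If $j$ is the largest level separating $x$ and $x'$, they share a cell of level $j+1$, so $|x-x'|_\infty\le2^{j+2}$. Level $j$ separates $x$ from $0$ only if $2^j\le|x|_\infty$. Each cell of level $j$ is $u_i$-open and has $u_i$-diameter $\lesssim2^{jp}$, so the cells form a countable base. This proves the first assertions.

Consider the product partitions $\prod_i\mathcal P^i_j$. Choose a point in each cell, and choose it in $\mathsf A_o$ if the cell has at most one outer factor. Let $z^{(j)}$ be the point chosen in the level $j$ cell of $z$. If $f$ is $1$-Lipschitz and vanishes on $\mathsf A_o$, then
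\[
f(z)=\sum_{j\in\mathbb Z}\big(f(z^{(j)})-f(z^{(j+1)})\big).
\]
The $j$-th term is constant on cells of level $j$ and is $O(2^{jp})$. It vanishes on a cell with at most one outer factor, because the parent cell has the same property. Each remaining cell is a union of cubes of $\D$ of side $2^j$. Hence $f=\sum_{Q\in\D}c_Q\mathbf 1_Q$ with $|c_Q|\lesssim\ell(Q)^p$. The series is dominated by a multiple of $|z|^p$, so it can be integrated term by term. On $\X_i$, subtract $f(0)$ and choose the point $0$ in each central box.
\end{proof}

Put $\phi_N(x)=\min\{x,\sqrt{x/N}\}$. Every law $\lambda$ satisfies $\E|\lambda_N(Q)-\lambda(Q)|\le2\phi_N(\lambda(Q))$. So \eqref{eq:stabE} and Lemma \ref{lem:dyadic} give, for any center and any $\pi^0\in\Pi(\bmu)$,
\begin{equation}\label{eq:upper}
\E\W_p^p(\tilde\pi,\pi^0)\lesssim\sup_{\pi\in\Pi(\bmu)}\sum_{Q\in\D}\ell(Q)^p\phi_m(\pi(Q))+\sum_i\sum_{Q\in\D^i}\ell(Q)^p\phi_n(\mu^i(Q)).
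\end{equation}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
Every $\pi\in\mathcal N(\bmu)$ satisfies $\pi\le2\pi'$, where
\begin{equation}\label{eq:dom}
\pi'=\tfrac12\pi+\tfrac12\textstyle\bigotimes_i(2\mu^i-\pi^i)\in\Pi(\bmu).
\end{equation}
For $x\in[0,1]$, we have
\[
\phi_N(x)\le\sqrt2\max_{0\le k\le\log_2N}2^{-k/2}\min\{x,2^k/N\}.
\]
Apply \eqref{eq:upper} with the marginals of $\pi^0\in\mathcal N(\bmu)$ in place of $\bmu$. The two displays above then give the bound for $\tilde\pi$ in (ii).

For (i), by \eqref{eq:stabE} and \eqref{eq:dom}, it suffices to show the following for either seminorm: if laws $\lambda,\lambda'$ satisfy $\lambda\le2\lambda'$, then
\[
\E\|\lambda_N-\lambda\|\le8\,\E\|\lambda'_N-\lambda'\|.
\]
Sample from $\lambda'$ by tossing fair coins to choose between $\lambda$ and $2\lambda'-\lambda$. Write $N(\lambda'_N-\lambda')=A+B$, where $A$ is the sum of $\delta_Z-\lambda$ over the draws from $\lambda$. Given the coins, $A$ is centered and independent of $B$. So $\E\|B\|\le\E\|A+B\|$, and therefore $\E\|A\|\le2\E\|A+B\|$. The sequence $k\E\|\lambda_k-\lambda\|$ is nondecreasing and subadditive, and $A$ has at least $N/2$ terms with probability at least $1/2$. Thus $\E\|A\|\ge\frac N4\E\|\lambda_N-\lambda\|$, as required.

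If $\bmu$ is known, simulate the marginal samples and let $n\to\infty$. The marginal term tends to zero by dominated convergence in \eqref{eq:upper}. This gives the upper bounds on $R_m(\bmu)$.
\end{proof}

\section{Appendix: Lower bounds}\label{app:lower}

The main idea is that, because $o$ is a median, any sufficiently light sub-coupling in a quadrant can be completed to an element of $\Pi(\bmu)$ using only mass outside that quadrant. Inside the quadrant we can then perturb freely. Throughout, $\theta$ and $\theta'$ are independent vectors of independent uniform signs.

\subsection{A hypercube bound}
We need a form of Assouad's lemma \cite{Ass} for a loss that is not additive over coordinates.

\begin{lemma}\label{lem:cube}
There is $c_0=c_0(p)>0$ with the following property. Let $P_k^\pm$ be finitely many laws, $w_k\ge0$, $a_k\in[0,1]$, and let $\varrho$ be a positive measure. Suppose that
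\begin{equation}\label{eq:cube}
\pi_\theta=\varrho+\sum_kw_k\big[(1+a_k\theta_k)P_k^++(1-a_k\theta_k)P_k^-\big]
\end{equation}
are laws with finite $p$-th moments and that $Nw_ka_k^2\le c_0$ for all $k$. Then, for $s\in\{1,p\}$, every estimator based on $N$ draws from $\pi_\theta$ satisfies
\[
\E\W_p^s(\pi^\dagger,\pi_\theta)\ge\tfrac12 4^{-p}L,\qquad L:=\E\W_p^s(\pi_\theta,\pi_{\theta'}).
\]
\end{lemma}

\begin{proof}
Let $B$ be the left side. Choose $C=C(p)$ so that a Poisson variable with mean $CN$ is less than $N$ with probability at most $\frac124^{-p}$. Given a sample of that Poisson size, apply the estimator to its first $N$ points. If there are too few points, output an independent copy of $\pi_\theta$. The risk $B'$ of this procedure is at most $B+\frac124^{-p}L$.

Reveal the component from which each point was drawn. The counts from $P_k^\pm$ are independent Poisson variables with means $CNw_k(1\pm a_k\theta_k)$. The two possible laws of the $k$-th pair of counts have Hellinger affinity
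\[
\exp\big(-CNw_k(\sqrt{1+a_k}-\sqrt{1-a_k})^2\big)\ge e^{-2Cc_0}.
\]
For small $c_0$ they therefore share a common part of mass $1/2$. So the data can be simulated from $(J,\theta_{J^c})$, where $J$ is a uniformly random set of indices independent of $\theta$.

Let $\theta''$ equal $\theta'$ on $J$ and $\theta$ elsewhere. The procedure has the same risk $B'$ for $\pi_{\theta''}$, so $\E\W_p^s(\pi_\theta,\pi_{\theta''})\le2^sB'$. Since $(\theta'',\theta')$ has the same law as $(\theta,\theta'')$, we get $L\le4^sB'\le4^pB+L/2$.
\end{proof}

\subsection{Localization}
In the rest of this appendix, distances and balls refer to $|\cdot|_\infty$, and balls are open. A family of cubes is \emph{separated} if $\operatorname{dist}(Q,Q')\ge\frac12\max\{\ell(Q),\ell(Q')\}$ for all distinct members. The next lemma is the usual coloring property of Whitney cubes.

\begin{lemma}\label{lem:color}
Let $r$ be $1$-Lipschitz. Any family of disjoint dyadic cubes with $\ell(Q)\le r\le4\ell(Q)$ on each $Q$ is a union of $O(1)$ separated families.
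\end{lemma}

\begin{proof}
If $\ell(Q')\le\ell(Q)$ and $\operatorname{dist}(Q,Q')<\ell(Q)/2$, then $4\ell(Q')\ge\ell(Q)/2$. So each cube conflicts with $O(1)$ others, and a greedy coloring suffices.
\end{proof}

Let $\tau(z)$ be the second largest of the numbers $|z_i|_\infty$. It is the distance from $z$ to $\mathsf A_o$. The family $\D$ is closed under taking dyadic subcubes, and its maximal cubes partition $\{\tau>0\}$. On a maximal cube $V$ we have $\ell(V)\le\tau\le2\ell(V)$, since the parent of $V$ has at most one outer factor. The same holds for $\D^i$ with $\tau(x)=|x|_\infty$. Sums over $V$ below run over maximal cubes.

For finite measures on $V$, we use a transport cost with a price for unmatched mass, as in \cite{PR}:
\[
T_V(\sigma,\sigma'):=\inf_\gamma\Big\{\int|z-z'|_\infty^p\,d\gamma+\ell(V)^p\big(|\sigma|+|\sigma'|-2|\gamma|\big)\Big\}.
\]
Here $\gamma$ ranges over positive measures with marginals at most $\sigma$ and $\sigma'$.

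An \emph{$N$-system} for $\sigma$ is a finite family of positive measures $\sigma_k$ and numbers $a_k\in[0,1]$ with $\sum_k\sigma_k\le\sigma$ and $Na_k^2|\sigma_k|\le1$. Write $\sigma^\theta=\sum_k(1+a_k\theta_k)\sigma_k$, and set
\[
S_{V,N}(\sigma):=\sup_{N\text{-systems}}\E\,T_V(\sigma^\theta,\sigma^{\theta'}).
\]

\begin{lemma}[Completion with prescribed marginals]\label{lem:embed}
Let $o=0$ be a coordinatewise median of $\bmu$. For every $\pi\in\Pi(\bmu)$ and every $i$,
\[
\sum_{V\in\D}S_{V,m}(\pi|_V)\lesssim R_m(\bmu),\qquad
\sum_{V\in\D^i}S_{V,n}(\mu^i|_V)\lesssim R_{m,n}(\bmu).
\]
\end{lemma}

\begin{proof}
Fix finitely many maximal cubes of $\D$ and an $m$-system in each. We bound the sum of the corresponding values $\E T_V$.

An outer cube of side $\ell$ is at distance at least $\ell$ from the complement of some open coordinate half-space bounded by a hyperplane through $0$. By this and Lemma \ref{lem:color}, we may lose a constant factor and assume that the cubes are separated and that the same two half-spaces serve for all of them. Say these are $H_1\subset\X_1$ and $H_2\subset\X_2$. Put $G=\{z:z_1\in H_1,\ z_2\in H_2\}$. Then $\operatorname{dist}(V,G^c)\ge\ell(V)$, and $\mu^i(H_i)\le1/2$ for $i=1,2$.

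List the nonzero members of all the systems as $(\sigma_k,a_k)$, and put $w=\sum_k|\sigma_k|\le1$. Let $Y$ have independent entries, with $Y_i\sim\mu^i(\cdot\mid H_i^c)$ for $i=1,2$ and $Y_i\sim\mu^i$ otherwise. The law of $Y_i$ is at most $2\mu^i$. Let $Z\sim\sigma_k/|\sigma_k|$ be independent of $Y$, and obtain $Z',Y'$ by exchanging the first entries of $Z$ and $Y$. Set
\[
P_k^+=\tfrac12(\operatorname{law}Z+\operatorname{law}Y),\qquad
P_k^-=\tfrac12(\operatorname{law}Z'+\operatorname{law}Y'),\qquad
w_k=2c|\sigma_k|,
\]
where $c=\min\{1/6,c_0/2\}$. The laws $P_k^\pm$ have the same marginals, and $Y,Y',Z'$ all lie outside $G$.

The $i$-th marginal of the sum in \eqref{eq:cube} does not depend on $\theta$ and is at most $6c\mu^i\le\mu^i$. Subtracting it from $\mu^i$ leaves a positive measure of mass $1-4cw$. For $i=1,2$, this remainder gives $H_i$ the mass
\[
\mu^i(H_i)-2cw\le\tfrac12(1-4cw).
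\]
So the remainders have a coupling $\varrho$ with $\varrho(G)=0$. With this choice, \eqref{eq:cube} defines $\pi_\theta\in\Pi(\bmu)$ satisfying
\[
\pi_\theta|_G=c\sum_k(1+a_k\theta_k)\sigma_k.
\]

Let $\Gamma$ couple $\pi_\theta$ and $\pi_{\theta'}$. Mass entering or leaving a selected cube $V$ travels at least $\ell(V)/2$, and each transported pair involves at most two selected cubes. Using $\Gamma|_{V\times V}$ in the definition of $T_V$, we get
\[
c\sum_VT_V(\sigma^\theta,\sigma^{\theta'})\le2^{p+1}\W_p^p(\pi_\theta,\pi_{\theta'}).
\]
Since $mw_ka_k^2\le2c\le c_0$, Lemma \ref{lem:cube} proves the first inequality.

For the second, reduce in the same way to separated cubes served by one half-space $H\subset\X_i$. Take
\[
P_k^+=\sigma_k/|\sigma_k|,\quad P_k^-=\mu^i(\cdot\mid H^c),\quad w_k=c|\sigma_k|,\quad\varrho=(1-2cw)\mu^i(\cdot\mid H^c).
\]
Then \eqref{eq:cube} defines laws on $\X_i$ that are at most $2\mu^i$. Their products with the other marginals lie in $\mathcal N(\bmu)$. The data amount to $m+n\le2n$ draws from the unknown law on $\X_i$, and the same argument applies.
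\end{proof}

\subsection{Two local estimates}

\begin{lemma}\label{lem:count}
For every finite measure $\sigma$ on $V$ and every $t\ge1/N$,
\[
\sum_{Q\subset V\text{ dyadic}}\ell(Q)^p\min\{\sigma(Q),t\}\lesssim\sqrt{Nt}\,S_{V,N}(\sigma).
\]
\end{lemma}

\begin{proof}
Write $S=S_{V,N}(\sigma)$ and define
\[
r_t(z):=\sup\{r\in[0,\ell(V)]:\sigma(B(z,r))\le t\}.
\]
This function is $1$-Lipschitz, and $\sigma(B(z,r_t(z)))\le t$. We first show that
\begin{equation}\label{eq:radius}
\int r_t^p\,d\sigma\lesssim\sqrt{Nt}\,S\qquad\text{for all }t\ge1/N.
\end{equation}
The maximal dyadic cubes $Q\subset V$ with $\ell(Q)\le\inf_Qr_t$ partition $V\cap\{r_t>0\}$. Each has $\sigma(Q)\le t$, and $r_t\le4\ell(Q)$ on $Q$ by maximality. Lemma \ref{lem:color} gives a finite separated subfamily with $\sum_Q\ell(Q)^p\sigma(Q)\gtrsim\int r_t^p\,d\sigma$.

The measures $\sigma|_Q$ with common amplitude $a=(Nt)^{-1/2}$ form an $N$-system. In any plan between $\sigma^\theta$ and $\sigma^{\theta'}$, a mass of at least $a|\theta_Q-\theta'_Q|\sigma(Q)$ in $Q$ is unmatched or is matched to another cube. Each unit of it costs at least $(\ell(Q)/2)^p$, and each cost is counted at most twice. Taking expectations gives \eqref{eq:radius}.

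Now let $\psi(x)=\min\{x,t^{3/4}x^{1/4}\}\ge\min\{x,t\}$, and let $3Q$ be the concentric cube with three times the side. The function $\psi$ is subadditive. So, summing over the subcubes of $V$ of one fixed size,
\[
\sum_Q\psi(\sigma(3Q))\le3^D\sum_Q\psi(\sigma(Q)).
\]
Call $Q$ \emph{good} if $\psi(\sigma(3Q))\le2\cdot3^D\psi(\sigma(Q))$. At each size, the good cubes carry at least half of $\sum_Q\psi(\sigma(Q))$. Since $\psi(x)/x^{1/4}$ is nondecreasing, they satisfy $\sigma(3Q)\le C_1\sigma(Q)$ with $C_1=(2\cdot3^D)^4$.

For a good cube $Q$, let $k\ge0$ be the smallest integer with $\sigma(Q)\le2^kt$. Then $\psi(\sigma(Q))\le2\cdot2^{-3k/4}\sigma(Q)$, and $r_{C_12^kt}\ge\ell(Q)$ on $Q$. Sum the geometric series in $\ell(Q)$ at each point and apply \eqref{eq:radius}:
\[
\sum_{Q\text{ good}}\ell(Q)^p\psi(\sigma(Q))\lesssim\sum_{k\ge0}2^{-3k/4}\int r_{C_12^kt}^p\,d\sigma\lesssim\sqrt{Nt}\,S\sum_{k\ge0}2^{-k/4}.\qedhere
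\]
\end{proof}

For $p=1$ we avoid summing over scales, and hence avoid a logarithm, by building a system from the sample itself. Let $\|\xi\|_V$ be the supremum of $\int_Vf\,d\xi$ over functions that are $1$-Lipschitz for $|\cdot|_\infty$ and bounded by $\ell(V)$.

\begin{lemma}\label{lem:sample}
If $p=1$, every law $\lambda$ satisfies $\E\|\lambda_N-\lambda\|_V\lesssim S_{V,N}(\lambda|_V)$.
\end{lemma}

\begin{proof}
Put $\sigma=\lambda|_V$ and $S=S_{V,N}(\sigma)$. The definitions give $\|\sigma'-\sigma''\|_V\le T_V(\sigma',\sigma'')$. By Jensen's inequality, every $N$-system therefore satisfies
\begin{equation}\label{eq:system}
\E\Big\|\sum_ka_k\theta_k\sigma_k\Big\|_V\le S.
\end{equation}

Fix the sample $Z_1,\dots,Z_N$. Match $\lambda_N|_V$ to $2\sigma$ greedily. First match as much as possible inside each dyadic cube of a small side $h$, then inside the parents, and so on up to $V$. After $Q$ is processed, its unmatched sample mass is $(\lambda_N(Q)-2\sigma(Q))_+$.

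Let $\sigma_j$ be the measure matched to $\delta_{Z_j}/N$, with $\sigma_j=0$ if $Z_j\notin V$. Then $|\sigma_j|\le1/N$, $\sum_j\sigma_j\le2\sigma$, and
\[
\sum_j\Big\|\frac1N\delta_{Z_j}-\sigma_j\Big\|_V\le h+2\sum_{Q\subset V}\ell(Q)(\lambda_N(Q)-2\sigma(Q))_+.
\]
The measures $\sigma_j/2$ with amplitudes $1$ form an $N$-system. Using \eqref{eq:system} and letting $h\to0$, we get
\[
\E_\theta\Big\|\frac1N\sum_j\theta_j\delta_{Z_j}\Big\|_V\le2S+2\sum_{Q\subset V}\ell(Q)(\lambda_N(Q)-2\sigma(Q))_+.
\]

Apply $(x-a)_+\le x^2/(4a)$ with $a=\sigma(Q)$ and $x=\lambda_N(Q)-\sigma(Q)$. Together with the trivial bound by $\lambda_N(Q)$, this gives
\[
\E(\lambda_N(Q)-2\sigma(Q))_+\le\min\{\sigma(Q),1/N\}.
\]
By Lemma \ref{lem:count} with $t=1/N$, the sum over $Q$ has expectation $\lesssim S$. The symmetrization inequality $\E\|\lambda_N-\lambda\|_V\le2\E\|N^{-1}\sum_j\theta_j\delta_{Z_j}\|_V$ finishes the proof.
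\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
On $\Pi(\bmu)$ the marginal samples carry no information, so $R_{m,n}\ge R_m$. Lemmas \ref{lem:embed} and \ref{lem:count} give
\[
\Phi(2^k/m)\lesssim2^{k/2}R_m(\bmu),\qquad\Psi(2^k/n)\lesssim2^{k/2}R_{m,n}(\bmu).
\]
This proves (ii).

For (i), a test function for $\|\cdot\|_o$ is $D$-Lipschitz for $|\cdot|_\infty$ and is bounded by $D\tau\le2D\ell(V)$ on $V$. Hence $\|\xi\|_o\le2D\sum_V\|\xi\|_V$. Lemmas \ref{lem:embed} and \ref{lem:sample} now give $e_m(\bmu)\lesssim R_m(\bmu)$. The same argument on $\X_i$, with test functions vanishing at $0$, gives $\E W_1(\mu^i,\mu^i_n)\lesssim R_{m,n}(\bmu)$.
\end{proof}

\section{Appendix: Explicit rates and examples}\label{app:rates}

\subsection{Grid families}
Let $\Lambda\subset\ell\mathbb Z^D$ be a product of $D$ sets, each equal to $\{0\}$ or of the form $\ell\{0,\dots,2L-1\}$. Put $N=\#\Lambda$ and consider the law $(1-w)\delta_0+w\operatorname{Unif}(\Lambda)$.

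Suppose that blocks $1$ and $2$ of $\Lambda$ are nontrivial. Split $\Lambda$ into $2\times2$ squares, using one coordinate from each of these blocks. Let $P_k^\pm$ be uniform on the two diagonals of the $k$-th square, and take $w_k=2w/N$ and $a_k=a$ in \eqref{eq:cube}. The marginals do not depend on $\theta$. Each index with $\theta_k\ne\theta'_k$ forces a mass $2aw_k$ to move at least $\ell$. With probability at least $1/2$, at least half of the indices are of this kind. Lemma \ref{lem:cube} with $s=1$ therefore gives
\begin{equation}\label{eq:grid}
\inf_{\pi^\dagger}\max_\theta\E\W_p(\pi^\dagger,\pi_\theta)\gtrsim(aw)^{1/p}\ell\qquad\text{if }2mwa^2\le c_0N.
\end{equation}

If only one block is nontrivial, split $\Lambda$ into pairs and let $P_k^\pm$ be the two Dirac masses of the $k$-th pair. Then each $\pi_\theta$ is the product of its marginals, and there are at most $2n$ informative draws. So \eqref{eq:grid} holds with $n$ in place of $m$.

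\begin{proof}[Proof of the lower bound in Theorem \ref{thm:weak}]
Take $w=1$, $\ell=1/(2L)$ and $2L$ points in every coordinate. The total variation distance from $\pi_\theta$ to the product of its marginals is $a/2$. Let $c$ be a small constant. If $D>2p$, take $a=c\varepsilon$ and $L=\lceil(1+m\varepsilon^2)^{1/D}\rceil$. If $D<2p$, take $a=c\min\{\varepsilon,m^{-1/2}\}$ and $L=1$. Then \eqref{eq:grid} gives the first term.

For the second term, use pairs in a block of dimension $d_*$. Take $(a,L)=(c,\lceil n^{1/d_*}\rceil)$ or $(a,L)=(cn^{-1/2},1)$.
\end{proof}

\subsection{Moment classes}
\begin{proof}[Proof of Corollary \ref{cor:mom}]
On the cone $\mathcal C=\{(b,j)\in\R^2:b\ge0,\ j\le b/q_2\}$, define
\[
v(b,j)=\sum_id_i(b/q_i-j)_+,\qquad g(b,j)=b-pj+\tfrac12\big(1-b-v(b,j)\big)_+.
\]
Since $q_2>p$, we have $g\gtrsim b+|j|$ on $\mathcal C$. The rays $j=b/q_k$ and the broken line $b+v=1$ cut $\mathcal C$ into finitely many polyhedral pieces, on each of which $g$ is affine. Their vertices are:
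\begin{itemize}
\item the origin, where $g=1/2$;
\item the point $(0,-1/D)$, where $g=p/D$;
\item for each $k\ge2$, the point with $j=b/q_k$ and $b+v=1$, where $g=\alpha_k$.
\end{itemize}
Thus $\min g=\alpha$. In the noncritical case the minimizer $x^*$ is unique, and so $g(x)\ge\alpha+c|x-x^*|$ for some $c>0$.

\emph{Upper bound.} For integers $b\ge0$, let $B_b=\prod_i[-2^{b/q_i},2^{b/q_i}]^{d_i}$, and put $B_{-1}=\emptyset$. By Markov's inequality, $\pi(B_b\setminus B_{b-1})\lesssim2^{-b}$ for every $\pi\in\mathcal M$. A cube of $\D$ of side $2^j$ meets $B_b$ only if $j\le b/q_2$, and there are $O(2^{v(b,j)})$ such cubes. Put $M=\log_2m$. Subadditivity of $\phi_m$ and the Cauchy--Schwarz inequality give
\begin{align*}
\sum_{Q\in\D}\ell(Q)^p\phi_m(\pi(Q))
&\lesssim\sum_{(b,j)\in\mathcal C\cap\mathbb Z^2}2^{jp}\min\big\{2^{-b},2^{(v(b,j)-b-M)/2}\big\}\\
&=\sum_{x\in\mathcal C\cap\mathbb Z^2}2^{-Mg(x/M)}.
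\end{align*}
In the noncritical case this is at most $m^{-\alpha}\sum_x2^{-c|x-Mx^*|}\lesssim m^{-\alpha}$. In every case it is $\lesssim M^2m^{-\alpha}$, by the linear growth of $g$.

For $\D^i$, repeat the computation with block $i$ alone, the cone $j\le b/q_i$, and $n$ in place of $m$. The exponent is $\min\{1/2,p/d_i,1-p/q_i\}$, and the smallest of these exponents is $\beta$. In the noncritical case, each of them either exceeds $\beta$ or is attained at a single vertex. Now apply \eqref{eq:upper}.

\emph{Lower bound.} Let $(b,j)$ minimize $g$, and set
\[
\ell=m^j,\qquad w=cm^{-b},\qquad a=m^{-(1-b-v(b,j))_+/2}.
\]
If $j\le b/q_i$, give each coordinate of block $i$ a grid of $2\lceil m^{b/q_i-j}\rceil$ points. Otherwise use $\{0\}$. Blocks $1$ and $2$ are nontrivial, $N\ge m^{v(b,j)}$, and $|z_i|\lesssim m^{b/q_i}$ on $\Lambda$. For small $c$, the family lies in $\mathcal M$ and \eqref{eq:grid} applies, with $aw\ell^p=cm^{-\alpha}$. The same choices for a single block, with pairs and with $n$ in place of $m$, give the term $n^{-\beta/p}$.
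\end{proof}

\subsection{Suboptimality of the Wasserstein projection}
\begin{proof}[Proof of Proposition \ref{prop:sub}]
The shadow construction shows that $\W_p(\hat\pi,\pi^0_m)=W_p(\bmu,\bnu_m)$. Hence an optimal plan from $\pi^0_m$ to $\hat\pi$ induces an optimal plan in each coordinate. Since $p>1$, both of these are the monotone plans. The bounds on $R_m(\bmu)$ will follow from \eqref{eq:upper} with center $0$ and $n\to\infty$.

(i) Let $w=m^{-1/2}$ and
\[
\pi^0=\tfrac{1-w}2\big(\delta_{(-1,0)}+\delta_{(1,0)}\big)+w\delta_{(0,1)}.
\]
Off the axes, a coupling of these marginals charges only $(\pm1,1)$, with total mass at most $w$. So $R_m(\bmu)\lesssim\sqrt{w/m}=m^{-3/4}$.

By the central limit theorem and Chebyshev's inequality, the event
\[
\nu^1_m(\{-1\})\ge(1+w)/2,\qquad\pi^0_m(\{(0,1)\})\ge w/2
\]
has probability bounded below. On it, the first monotone plan sends all sample mass at $0$ to $1$, and the second keeps a mass of at least $w/2$ at $1$. Thus $\hat\pi(\{(1,1)\})\ge w/2$. This point is at distance $1$ from the support of $\pi^0$, so $\W_p^p(\hat\pi,\pi^0)\ge w/2$.

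(ii) Let $\pi^0$ be the law of $(X,X\bmod2)$, where $X$ is integer valued and $\mathbb P(X\ge k)=k^{-q}$ for $k\ge1$. Put $w_k=\mathbb P(X=k)\asymp k^{-q-1}$. Only cubes of $\D$ of side at most $1$ can be charged. So $R_m(\bmu)\lesssim\sum_k\sqrt{w_k/m}\lesssim m^{-1/2}$.

Let $F$ and $F_m$ be the true and empirical distribution functions of $X$, and put $L=m^{1/(q+2)}$. For $L\le k\le2L$, the standard deviation of $F_m(k-1)$ is comparable to $w_k$, and $mw_k\asymp L\to\infty$. By the Berry--Esseen and Chebyshev inequalities, the event
\[
F_m(k-1)-F(k-1)\in[w_k,\tfrac{11}{10}w_k],\qquad\nu^1_m(\{k\})\ge w_k/2
\]
has probability bounded below, uniformly in $k$. For large $m$ we have $w_{k+1}\ge\frac35w_k$. On the event, the first monotone plan therefore moves a mass of at least $w_k/2$ from $k$ to $k+1$.

Summing over $k$, the expected mass moved in this way is $\gtrsim L^{-q}$. The second plan changes an expected mass of at most $m^{-1/2}=o(L^{-q})$. Hence $\hat\pi$ puts expected mass $\gtrsim L^{-q}=m^{-q/(q+2)}$ on lattice points of the wrong parity. These are at distance at least $1$ from the support of $\pi^0$.
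\end{proof}

\end{document}
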